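# Canonical Forms for Sparse Interactions Across Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a partially observed matrix should not depend on the order of its rows and columns. Parameter sharing guarantees this, but limits what the model can compute. A model with no such limit must solve graph isomorphism, for which only quasipolynomial algorithms are known. We prove that missing entries remove this obstacle. We give one deterministic algorithm that puts every labelled graph into canonical form. If the edges of an *arbitrary* $n$-vertex graph are deleted independently with probability $\delta$, its expected running time is $n^{O(1)}\exp(\mathrm{polylog}(1/\delta))$. This has three consequences. First, graph isomorphism has polynomial smoothed complexity at any fixed deletion rate, with no edges ever added. Second, it takes expected polynomial time in every random graph model whose edges are conditionally independent with probabilities bounded away from one. Third, on such data any matrix completion method can be made exactly permutation equivariant, with polynomial overhead and no increase in risk.

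## 1 Introduction

Consider $N$ users, $M$ items, and the ratings that some of the users have given to some of the items. These data form a partially observed matrix, or equivalently a bipartite graph with labelled edges. Renumbering the users and items should only renumber a model's predictions. Hartford, Graham, Leyton-Brown and Ravanbakhsh (2018) call such a model *permutation equivariant* (PE). They set aside the use of all $N!\,M!$ orderings as too expensive, and derive the most general fully connected layer that is PE.

A stack of these layers is still far from being the most general PE *model*. It distinguishes only those inputs that colour refinement distinguishes. Distinguishing all inequivalent inputs is the graph isomorphism problem, and is what universal approximation requires (Chen et al., 2019). In the worst case, therefore, no model is known to be exactly PE, universal and efficient at once.

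Matrix completion is not a worst-case problem, because any entry might have been missing. Hartford et al. even delete entries on purpose, by *uniform sampling*, to fit large matrices into memory. Is this randomness alone enough to obtain all three properties? It is weaker than the randomness used in earlier smoothed analyses of isomorphism. It never joins distant parts of the input, and it can leave many symmetries intact.

We show that it is enough, whatever the underlying matrix. After deletion, the vertices that refinement cannot tell apart form a very restricted structure. That structure reduces canonical labelling to subproblems of size $\mathrm{poly}(\delta^{-1}\log n)$.

Section 2 states the main theorem and its consequence for PE models. Section 3 describes the algorithm and reviews earlier work. Section 4 gives the structure theorem behind the running time. The proofs are in the appendix.

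## 2 Canonical Layer

Graphs are simple and undirected. Their vertices and edges may carry labels of $O(\log n)$ bits, which isomorphisms must preserve. A matrix is a graph on $n=N+M$ vertices, labelled "row" or "column", with one edge for each observed entry.

**Definition 2.1 (canonical labelling).** A canonical labelling algorithm orders the vertices of its input so that isomorphic inputs become identical. The reordered input is its *canonical form*.

**Definition 2.2 ($\delta$-sparse input).** Let $0<\delta\le1/2$. A random labelled graph $H$ is *$\delta$-sparse* if it is obtained from some labelled graph $G$, fixed or random, by deleting each edge independently with probability $\delta$.

**Theorem 2.1.** *There are a constant $c$ and a deterministic canonical labelling algorithm, correct on all inputs, whose expected running time on every $\delta$-sparse graph with $n$ vertices is at most*
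$$n^{O(1)}\exp\big(O(\log^c(1/\delta))\big).$$
*The implied constants are absolute, and the algorithm is given neither $G$ nor $\delta$. In particular, the expected time is polynomial whenever $\delta\ge\exp(-(\log n)^{1/c})$.*

**Distributions Covered.** Suppose that, given some latent variables, the entries are independent and each is missing with probability at least $\delta$. Then the input is $\delta$-sparse, since the law of each entry is the $\delta$-deletion of another law. Conditional independence is exactly what the Aldous–Hoover representation provides for exchangeable arrays (Aldous, 1981). The theorem thus covers block models, power-law models and graphon models at every density, provided that edge probabilities are at most $1-\delta$. The chance of observing a rating may depend on its value.

**Dependence on $\delta$.** At $\delta=n^{-2}$ no edge is deleted with probability at least $1/2$. A bound $n^{O(1)}\varphi(1/\delta)$ therefore implies the worst-case bound $n^{O(1)}\varphi(n^2)$. Replacing our quasipolynomial $\varphi$ by a polynomial would put graph isomorphism in P.

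### 2.1 Equivariant Models

Let $f$ be any map from partially observed $N\times M$ matrices to real $N\times M$ matrices. Let $X^*$ be the canonical form of $X$. For a fixed $\sigma\in S_N\times S_M$, define
$$F_\sigma(X)=\operatorname*{average}_{\pi\,:\,\pi X=X^*}\ (\sigma\pi)^{-1}f(\sigma X^*).$$
This is an instance of frame averaging (Puny et al., 2022). Our contribution is the bound on its cost.

**Corollary 2.2.** *The model $F_\sigma$ is PE on all inputs, and it equals $f$ if $f$ is PE. On $\delta$-sparse inputs it can be computed with one evaluation of $f$ and additional expected time as in Theorem 2.1.*

*Suppose also that the input and target are jointly invariant in law under $S_N\times S_M$, and that the loss is invariant and convex in the prediction. Then the risk of $F_\sigma$, averaged over $\sigma$, is at most the risk of $f$.*

## 3 Refinement and Decomposition

The algorithm first separates vertices by refinement. It then decomposes what remains and applies group theory to small parts.

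### 3.1 Classes

Let $A$ be the $0/1$ adjacency matrix of $H$. The *coherent algebra* $\mathcal A$ is the smallest real space of matrices that contains $I$, the all-ones matrix and the indicator of each label, and is closed under transposition, matrix products and entrywise products.

We use the following standard facts (Weisfeiler and Leman, 1968). The algebra has a basis of $0/1$ matrices with disjoint supports. Its diagonal members partition the vertices into *classes*. The two-dimensional Weisfeiler–Leman algorithm finds the classes in polynomial time and names them in an isomorphism-invariant way.

Write $u\sim v$ if $u,v$ are in one class, and call a function constant on classes a *class function*. Then
$$Q\in\mathcal A\ \text{ and }\ f\text{ a class function}\quad\Longrightarrow\quad Qf\text{ is a class function}.\tag{1}$$
The algebra also contains the diagonal matrices of class functions, and it is closed under all entrywise maps.

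Call a relation *coherent* if its indicator lies in $\mathcal A$. Adjacency is coherent. So are the restriction of a coherent relation to a union of classes, and reachability in at most $r$ steps of a coherent relation. By (1), two components of a coherent graph that contain equivalent vertices have equally many members in every class.

A vertex is *fixed* if it is alone in its class. Let $H^\circ$ be $H$ without its fixed vertices.

### 3.2 The Algorithm

The decomposition depends on two positive integers $d$ and $T$.

**Hubs and Pieces.** A vertex is a *hub* if its degree in $H$ exceeds $d$, and *low* otherwise. A *piece* is a component of the subgraph induced on the low vertices. A piece is *repeated* if one of its vertices is equivalent to a vertex of another piece. In that case all its vertices are, so none is fixed. Every other piece is a union of classes and is called *unique*.

**Clusters.** Two distinct non-fixed hubs are *strongly linked* if at least $T$ repeated pieces are adjacent to both. The components of this relation on the non-fixed hubs are *clusters*. A repeated piece is *attached* to a cluster if it is adjacent to at least one non-fixed hub and all such hubs lie in that cluster.

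**Kernels.** The *kernel* of a component of $H^\circ$ is what remains after its attached pieces are removed.

Let $t\ge1$ be the least upper bound on the sizes of clusters. Let $b\ge1$ be the least number such that attached pieces have at most $b$ vertices and each kernel has at most $b$ members of any class.

We use one deep result. Here $\beta(m)=2^{\lceil\log_2(2m)\rceil^c}$, for a sufficiently large integer constant $c$.

**Theorem (Babai, 2016, 2019).** *Given generators of a group $\Gamma\le S_m$ and a string $x$ of length $m$, one can compute a string $x^*$ in the orbit of $x$ that depends only on $\Gamma$ and that orbit, together with the coset of elements taking $x$ to $x^*$. The time is $\beta(m)$ times a polynomial in the input length.*

Dependence on the choice of generators is avoided by first replacing them with the lexicographically least coset representatives along the point stabilizer chain.

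**Proposition 3.1.** *For any $d$ and $T$, a canonical labelling can be computed in time $n^{O(1)}\,t!\,\beta(b^2)$.*

The algorithm of Theorem 2.1 computes $t!\,\beta(b^2)$ for all $(d,T)\in\{1,\dots,n\}^2$. It applies Proposition 3.1 with the first pair that minimizes this cost. This choice is invariant under isomorphism.

### 3.3 Related Literature

Babai, Erdős and Selkow (1980) showed that almost all graphs are easy to label canonically, and Babai and Kučera (1979) obtained linear expected time. Sparser Erdős–Rényi graphs were treated by Bollobás (1982), Czajka and Pandurangan (2008), and Linial and Mosheiff (2017). The remaining densities were settled by Anastos, Kwan and Moore (2025) and by Verbitsky and Zhukovskii (2025).

The closest work is the smoothed analysis of Anastos, Kwan and Moore, which improves on Gaudio, Rácz and Sridhar (2022). It shows that flipping $O(n)$ uniformly random pairs makes any graph easy with high probability. That perturbation is smaller than ours on dense graphs, so neither theorem contains the other. However, it adds edges across the whole vertex set, and so it does not apply to a random subgraph of a given graph. Our perturbation is *zero-preserving* in the sense of Spielman and Teng (2004). The idea of exposing the vertices at which two walk counts differ, used in Proposition 4.3, follows Anastos, Kwan and Moore. Processing small orbits one at a time, as in Proposition 3.1, is due to Babai and Luks (1983).

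In machine learning, random node features give universality with invariance only in distribution (Abboud et al., 2021), and their power across graph sizes is limited (Nerem et al., 2026). Deterministic message passing is universal only up to colour refinement (Böker et al., 2023).

Refinement of any fixed dimension also fails on our inputs. Take many disjoint copies of one graph from a pair of Cai, Fürer and Immerman (1992). With high probability some copy loses no edge, and refinement cannot detect its replacement by the other graph of the pair. A step beyond refinement is therefore necessary.

## 4 Symmetry After Subsampling

Fix $G$, and obtain $H$ by deleting edges with probability $\delta$. Put
$$L=\lceil\delta^{-1}(\log n)^{c+1}\rceil,\qquad d=L^{10}.$$
An event is *negligible* if its probability is at most $n^{O(1)}e^{-\Omega(\delta L)}$. We assume that $n$ exceeds an absolute constant.

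**Theorem 4.1.** *There are $T=L^{O(1)}$ and an event $\mathcal E$ with negligible complement such that $b\le L^{O(1)}$ on $\mathcal E$, and*
$$\Pr(\mathcal E\text{ and }t\ge j)\le2n^2L^{-2j}\qquad(2\le j\le L).$$

The exception for attached pieces cannot be dropped. Two large stars, for example, keep equally many leaves with inverse polynomial probability.

The theorem rests on three propositions. The first says that equivalent low vertices are equidistant from almost everything.

**Proposition 4.2.** *There is $m=L^{O(1)}$ such that, outside a negligible event, the following holds. In the subgraph induced on the low vertices, any two equivalent vertices have unequal distances to at most $m$ vertices.*

For hubs we use walk counts instead of distances. Call a vertex *heavy* if its degree in $G$ exceeds $d$, and *light* otherwise. Every hub is heavy. For $u\ne v$, let
$$y_k=A^k(e_u-e_v),\qquad Z(u,v)=\bigcup_{k\ge0}\operatorname{supp}y_k .$$
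Let $Y(u,v)$ be the set of heavy vertices that lie in $Z(u,v)$ or have a $G$-neighbour in it.

**Proposition 4.3.** *Outside a negligible event, $|Y(u,v)|\le h:=L^7$ for all distinct $u\sim v$.*

Walks from $u$ and $v$ could still cancel before they reach a heavy vertex. The last proposition limits how often this happens. A *cell* is a component of the subgraph of $H$ induced on the light vertices. It *touches* a heavy vertex if some edge of $G$ joins them.

**Proposition 4.4.** *Outside a negligible event, the following holds for all distinct $u\sim v$ with $u$ heavy. At most $h':=L^9$ cells touch both $u$ and a heavy vertex outside $Y(u,v)$.*

## Conclusion

Independent deletion of entries makes exact canonical labelling tractable for every underlying matrix or graph. On such data, exact permutation equivariance is compatible with universality and polynomial expected time. The result concerns complexity: we have not optimized the exponents, and the algorithm is not a stack of exchangeable layers. Our proof does not cover higher-order tensors, or the *conditional sampling* of Hartford et al., which deletes whole rows and columns. We leave both cases open.

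## A Notation and Tools

Adjacency, degrees and walks refer to $H$ unless $G$ is named. To *expose* an edge of $G$ is to reveal whether it survives in $H$.

If tests are made one after another, and each passes with conditional probability at most $\eta$, then the probability that $r$ tests are made and all pass is at most $\eta^r$. We use this without comment.

Let $\xi_1,\dots,\xi_s$ be independent survival indicators and let $a_1,\dots,a_s>0$. The solutions of $\sum a_i\xi_i=x$ form an antichain. By the LYM inequality, as in Erdős's solution of the Littlewood–Offord problem,
$$\Pr\Big(\sum_i a_i\xi_i=x\Big)\le\max_j\Pr(\mathrm{Bin}(s,\delta)=j)=O\big((\delta s)^{-1/2}\big)\le\sqrt{L/s}.\tag{2}$$

**Lemma A.1.** *Let $X_1,\dots,X_r$ be independent, finitely supported random vectors. Suppose that $\Pr(X_i\notin W)\ge\eta$ for every $i$ and every affine subspace $W$ of dimension less than $L$. If $r\eta\ge2L$, then $\Pr(\sum X_i=x)\le2^{-L}+e^{-L/4}$ for every $x$.*

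*Proof.* Draw two independent copies of each $X_i$, and later select one by a fair coin. While the differences between copies span fewer than $L$ dimensions, the next difference increases the span with probability at least $\eta$. By Chernoff's bound, the span reaches dimension $L$ except with probability $e^{-L/4}$. Choose $L$ linearly independent differences and fix all other coins. At most one outcome of the remaining $L$ coins gives the sum $x$. ∎

**Lemma A.2.** *Let $K$ be a component of a coherent graph, $B$ a class, and $\nu=|B\cap K|>0$. For $w\in K$, let $B_r(w)$ be the set of members of $B$ within distance $r$ of $w$ in that graph. Suppose that $|B_r(w)\setminus B_r(w')|\le\mu$ for all $w'\sim w$ in $K$. Then $|B_r(w)|\le2\mu$ or $|B_r(w)|>\nu/2$. If $B_r(w)\neq\emptyset$ and $B'$ is the class of $w$, then also $|B_r(w)|\ge\nu/|B'|$.*

*Proof.* By (1), the sets $B_r(w')$ with $w'\in B'\cap K$ have a common size $s$, and every member of $B\cap K$ lies in equally many of them. Each member therefore lies in a fraction $s/\nu$ of these sets. Averaging $|B_r(w)\setminus B_r(w')|$ over $w'$ gives $s(1-s/\nu)\le\mu$, which proves the first claim. If $s>0$, the sets cover $B\cap K$, which proves the second. ∎

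## B Proofs

### B.1 Proof of Proposition 3.1

*Small orbits.* Suppose that all orbits of $\Gamma\le S_n$ have size at most $b$. We can canonize labelled graphs on $\{1,\dots,n\}$ under $\Gamma$ in time $n^{O(1)}\beta(b^2)$, as follows.

Go through the pairs $(O,O')$ of orbits of $\Gamma$ in lexicographic order. View the labels on $O\times O'$ as a string, with vertex labels on the diagonal. Canonize it under the action of the current group, and apply to the whole graph an element that achieves this. Then replace the current group by the stabilizer of the resulting string. Images and preimages under these actions take polynomial time by standard permutation group algorithms.

By induction, two $\Gamma$-equivalent inputs always have the same current group, are equivalent under it, and agree on all pairs already processed. At the end they are identical.

*Components.* Add the class name to each vertex label. By (1), the presence and label of an edge at a fixed vertex are determined by the classes of its ends. It is therefore enough to canonize each component of $H^\circ$, sort the results, and append the fixed vertices in order of class name.

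*Blocks.* Divide the kernel of a component into *blocks*: its clusters, and its remaining vertices taken singly. Given an ordering of a block, mark each vertex of each attached piece with its labelled adjacencies to the block, listed in that order. Canonize each marked piece, in time $n^{O(1)}\beta(b^2)$.

The *code* of the ordering is the list of vertex labels of the block, followed by the sorted list of these canonical forms. Try all orderings, of which there are at most $t!$, and call those with the least code *optimal*. They form a coset of the group of permutations of the block that preserve its vertex labels and extend to its attached pieces. This least code is the code of the block.

*The kernel.* Consider the orderings of the kernel that list the blocks consecutively by nondecreasing code, each in an optimal order. This set is invariant under isomorphism. It is a coset of a group $\Gamma$ acting on positions, generated by the groups just described and by exchanges of blocks with equal codes. Positions in one orbit carry the same class name, so orbits have size at most $b$. Canonize the kernel under $\Gamma$.

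Finally, append the attached pieces block by block, in the sorted order of their marked forms. The resulting graph is determined by the canonized kernel and the list of codes, so it is canonical. ∎

### B.2 Proof of Proposition 4.2

Fix distinct $u,v$. It suffices to bound the failure probability for this pair.

*Exploration.* Call a walk *admissible* if all its vertices, except possibly the last, are low. Let $\rho(x,w)$ be the length of a shortest admissible walk from $x$ to $w$. Between low vertices, this is the distance in the proposition. Define
$$S_k=\{w:\min(\rho(u,w),\rho(v,w))=k\},\qquad U_k=\{w\in S_k:\rho(v,w)>k\},$$
and define $V_k$ like $U_k$ with $u$ and $v$ exchanged. We must bound $\sum_k(|U_k|+|V_k|)$.

At step $k$ we expose all remaining edges at $S_k$. The sets $S_k,U_k,V_k$ are known before this step. A *forward edge* at step $k$ is an edge of $G$ from $U_k$ to a vertex outside $S_0\cup\dots\cup S_k$. These edges are still unexposed, and we expose them last within the step.

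The *parents* of $w\in U_{k+1}$ are its low neighbours in $S_k$. There is at least one, and they all lie in $U_k$. This defines descendants within $U=\bigcup_kU_k$, where a vertex counts as its own descendant.

Let $f_j(x)$ be the sum, over admissible walks of length $j$ from $x$, of the degree of the last vertex. This is a class function by (1). If $x\in S_i$ and $i+j\le k$, these walks are known before step $k$. Given the other edges of step $k$, the value $f_j(x)$ is an affine function of the forward edges. A forward edge at $w\in U_k$ has a positive coefficient if $i+j=k$ and $w$ descends from $x$. Otherwise its coefficient is zero.

*Depth.* If $u\sim v$, then $f_k(u)=f_k(v)$ for all $k$. If step $k$ has a forward edge, this equation holds with conditional probability at most $1-\delta$, because that edge affects only the left side. Thus the event that $u\sim v$ and $U_L\neq\emptyset$ has probability at most $(1-\delta)^L$. The same holds for $V_L$. Assume from now on that both sets are empty.

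*A witness.* Put
$$s=(Ld)^{30},\qquad s'=s/(Ld^{10}),\qquad m=2Lds.$$
Suppose that $u\sim v$ and $\sum_k(|U_k|+|V_k|)>m$. Let $K$ be the first level at which the partial sum exceeds $m$. That partial sum is at most $(d+1)m$, since parents are low. By symmetry, assume that $U_{\le K}$ has more than $m/2$ vertices.

Choose $x_1,\dots,x_L\in U_{\le K}$ in turn. At stage $a$, call a vertex of $U_{\le K}$ *new* if it descends from none of $x_1,\dots,x_{a-1}$. Let $x_a$ be a vertex of greatest level with at least $s$ new descendants, and let $D_a$ be the set of these descendants. Maximality gives $|D_a|\le1+d(s-1)\le ds$. Hence $u$ has at least $s$ new descendants at every stage, and the choice is possible.

Each vertex of $D_a\setminus\{x_a\}$ has a parent in $D_a$. Some level contains at least $s/L$ vertices of $D_a$, and going back one level divides the count by at most $d$. There are therefore ten steps $k$ at which $D_a\cap U_k$ has at least $s'$ forward edges.

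Let $x_a\in U_i$. The relation $\rho\le i$ is coherent, so the balls of radius $i$ about $u$ and $v$ contain equally many members of the class of $x_a$. The vertex $x_a$ lies only in the first ball. Hence some $x_a'\sim x_a$ lies only in the second, which means that $x'_a\in V_{\le i}$.

*Counting witnesses.* List $\bigcup_k(U_k\cup V_k)$ by level, breaking ties in a fixed order. The vertices $x_a,x_a'$ are specified by their positions in this list. There are at most $((d+1)m)^{2L}\le s^{2.2L}$ choices of positions.

Fix one choice. Each named vertex becomes known when its level is reached. At step $k$, let group $a$ consist of the forward edges at descendants of $x_a$ that belong to no earlier group. Expose the groups in order. Make a test for group $a$ whenever:

- $x_a\in U_i$ and $x_a'\in V_{\le i}$ for some $i\le k$; and
- the group has at least $s'$ edges.

The test is the equation $f_{k-i}(x_a)=f_{k-i}(x'_a)$. Its right side involves no forward edge. Its left side involves only groups $1,\dots,a$, with positive coefficients on all of group $a$. By (2), the test passes with conditional probability at most $\sqrt{L/s'}\le s^{-1/3}$.

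A witness makes at least $10L$ tests and passes all of them. The probability that a witness exists is at most $s^{2.2L}s^{-10L/3}\le s^{-L}$, which is negligible. ∎

### B.3 Proof of Proposition 4.3

Fix distinct $u,v$. Put $Z_k=\bigcup_{j\le k}\operatorname{supp}y_j$ and $Z_{-1}=\emptyset$. By the Cayley–Hamilton theorem, $Z(u,v)=Z_{n-1}$. At step $k$ we expose the remaining edges at $Z_k$, so $y_0,\dots,y_k$ are known before that step. If $u\sim v$, then by (1)
$$\langle y_k,f\rangle=0\quad\text{for every }k\text{ and every class function }f.\tag{3}$$

A heavy vertex $x\notin\{u,v\}$ is *discovered* at step $k$ if it has a $G$-neighbour in $Z_k$ but none in $Z_{k-1}$. Then $x\notin Z_k$, all edges at $x$ are unexposed, and one of them joins $x$ to $\operatorname{supp}y_k$. Every member of $Y(u,v)\setminus\{u,v\}$ is discovered at some step.

*Few steps make discoveries.* At such a step, an unexposed edge has a nonzero coefficient in $\langle y_k,\deg\rangle$. This quantity is determined by the end of the step, and it vanishes with conditional probability at most $1-\delta$. So the event that $u\sim v$ and at least $L$ steps make discoveries is negligible.

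*Each step makes few discoveries.* Condition on the history before step $k$, and suppose that this step discovers at least $q=L^5$ vertices. Take $q$ of them as centres of vertex-disjoint stars in $G$, each with $s=L^4$ leaves. A greedy choice succeeds because $d\ge q(s+1)$. Expose all edges outside these stars.

If $u\sim v$, then (3) forces the polynomial
$$\Phi(z)=\sum_w y_{k+1}(w)\,z^{\deg w}$$
to vanish. Since $y_k$ is zero at all centres, the star edges affect $y_{k+1}$ only at their own centres. Thus $\Phi$ is a constant polynomial with respect to the star edges, plus one independent contribution from each star. In terms of its edge indicators $\xi\in\{0,1\}^s$, a star contributes
$$\Psi(\xi)=(\alpha+\langle\gamma,\xi\rangle)\,z^{g+|\xi|}+(\text{an affine function of }\xi).$$
Here $\gamma$ lists the values of $y_k$ at the leaves. The numbers $\alpha$ and $g$ come from the other edges at the centre, and the affine term comes from the leaves.

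Call a star *live* if $(\alpha,\gamma)\ne0$. If $\gamma=0$, some edge outside the star joins its centre to $\operatorname{supp}y_k$, so $\alpha\ne0$ with probability at least $\delta$. These events depend on disjoint sets of edges. Outside a negligible event, at least $\delta q/2$ stars are live.

Consider a live star. If $\gamma\ne0$, number its leaves so that $\gamma_1+\gamma_2\ne0$, which is possible because $s\ge3$. Fix $\xi'=(\xi_3,\dots,\xi_s)$ and put $\alpha'=\alpha+\sum_{j\ge3}\gamma_j\xi_j$. The mixed difference of $\Psi$ in $\xi_1,\xi_2$ is
$$z^{g+|\xi'|}\big[(\alpha'+\gamma_1+\gamma_2)z^2-(2\alpha'+\gamma_1+\gamma_2)z+\alpha'\big].$$
It is nonzero for every $\xi'$. Values of $|\xi'|$ that differ by at least three give polynomials with disjoint supports.

Let $W$ be an affine space of polynomials of dimension less than $L$. If all four choices of $(\xi_1,\xi_2)$ put $\Psi$ in $W$, then the mixed difference lies in the direction space of $W$. This can happen for at most $3L$ values of $|\xi'|$. By (2), these values have total probability at most $3L\sqrt{L/(s-2)}\le1/2$. It follows that $\Pr(\Psi\notin W)\ge\delta^2/2$.

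Since $\delta^3q/4\ge2L$, Lemma A.1 shows that $\Phi=0$ has negligible probability. A union bound over $u,v$ and $k<n$ now gives $|Y(u,v)|\le2+Lq\le h$. ∎

### B.4 Proof of Proposition 4.4

Expose the edges between light vertices, which determines the cells. Fix distinct $u,v$ and a set $Y\ni u$ of at most $h$ heavy vertices. Suppose that more than $h'$ cells touch both $u$ and a heavy vertex outside $Y$. Choose $h'$ of them, $P_1,\dots,P_{h'}$, that do not contain $v$. In each $P_i$, choose a vertex $a_i$ with a heavy $G$-neighbour outside $Y$.

Put $\varepsilon=1/(4n)$ and $R_i=(I-\varepsilon A_{P_i})^{-1}$, where $A_{P_i}$ is the adjacency matrix of the cell. Every entry of $R_i$ is positive, because the cell is connected. Define $r_i\in\mathbb R^Y$ by
$$r_i(x)=\sum_{w\in P_i}R_i(a_i,w)A_{wx}.$$

These vectors are independent. Changing the status of one edge of $G$ between $P_i$ and $u$ changes $r_i$ by a nonzero multiple of $e_u$. As long as $e_u$ is outside the span of the earlier vectors, $r_i$ therefore increases that span with probability at least $\delta$. The dimension is at most $h$, so
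$$\Pr\big(e_u\notin\operatorname{span}(r_1,\dots,r_{h'})\big)\le\Pr(\mathrm{Bin}(h',\delta)\le h)\le e^{-\delta h'/8}.$$
There are at most $(n+1)^{h+2}$ choices of $(u,v,Y)$. Outside a negligible event, $e_u$ lies in the span for all of them.

Now suppose that the proposition fails at $(u,v)$ while Proposition 4.3 holds, and take $Y=Y(u,v)$. Let $y=\sum_k\varepsilon^ky_k$. Then $y=e_u-e_v+\varepsilon Ay$ and $|y(u)-1|\le1/3$.

The vector $y$ vanishes outside $Z(u,v)$. In particular it vanishes at heavy vertices outside $Y$, and at every $a_i$ by the definition of $Y(u,v)$. Solving the equation for $y$ on $P_i$ gives
$$0=y(a_i)=\varepsilon\langle r_i,y|_Y\rangle.$$
Since $e_u$ lies in the span of the $r_i$, we get $y(u)=0$, a contradiction. ∎

### B.5 Proof of Theorem 4.1

Let $\mathcal E$ be the event that the conclusions of Propositions 4.2–4.4 hold. Steps 1–4 are deterministic on $\mathcal E$.

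*Step 1: pieces.* By Proposition 4.2, a repeated piece has at most $m$ vertices. We claim that every piece has at most $M_1=4md+2$ members of any class $B$.

Suppose that it has $\nu>M_1$ members, and apply Lemma A.2 in that piece with $\mu=m$. If $|B_r(w)|\le2m$ for all $w$, then $|B_{r+1}(w)|\le1+2md\le\nu/2$ for all $w$. The lemma improves this to $|B_{r+1}(w)|\le2m$. By induction the bound holds for every $r$, although $|B_n(w)|=\nu$. This proves the claim. In particular, the classes in unique pieces have size at most $M_1$.

*Step 2: links between hubs.* Let $u$ be a non-fixed hub. Choose $v\sim u$ with $v\neq u$, and put $Y=Y(u,v)$. All heavy neighbours of $u$ lie in $Y$.

Call a repeated piece adjacent to $u$ *exceptional* if it contains a member of $Y$, or a cell that touches both $u$ and a heavy vertex outside $Y$. There are at most $h+h'$ exceptional pieces.

In any other repeated piece adjacent to $u$, a neighbour of $u$ must be light. Its cell touches only heavy vertices of $Y$, and none of these lies in the piece. So the piece equals that cell, and all its outside neighbours lie in $Y$. Consequently at most
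$$\Delta=h+(h+h')md$$
hubs are adjacent to $u$ or share a repeated piece with $u$.

*Step 3: classes of hubs.* If $w\sim w'$ are distinct, then (3) shows that the vectors $A^k(e_w-e_{w'})$ vanish at all fixed vertices. They are therefore unchanged when $A$ is replaced by the adjacency matrix of $H^\circ$. It follows that every vertex with unequal $H^\circ$-distances to $w$ and $w'$ lies in $Z(w,w')$. At most $h$ hubs have this property.

Let $K$ be a component of $H^\circ$ and $B$ a class of hubs. We claim that
$$\nu=|B\cap K|\le M_2:=2+4h(\Delta+d)+2hM_1.$$
Suppose otherwise. Call a vertex of $K$ *principal* if it is a hub or lies in a unique piece. Lemma A.2 applies with $\mu=h$. We show by induction on $r$ that $|B_r(w)|\le2h$ for all principal $w$. This is clear for $r=0$.

Assume the bound for $r$. If $w$ lies in a unique piece, then $B_r(w)$ is empty, since otherwise its size would be at least $\nu/M_1>2h$. Now take any principal $w$ and any $x\in B_{r+1}(w)\setminus\{w\}$. Let $w'$ be the next principal vertex on a shortest path from $w$ to $x$. Then $x\in B_r(w')$, so $w'$ is a hub.

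If $w$ is a hub, Step 2 leaves at most $\Delta$ choices for $w'$. If $w$ lies in a unique piece, then $w'$ is one of its at most $d$ neighbours. Thus $|B_{r+1}(w)|\le1+2h(\Delta+d)\le\nu/2$, and Lemma A.2 completes the induction. This contradicts $|B_n(w)|=\nu$ for $w\in B\cap K$.

*Step 4: kernels.* It remains to count the members of a class $B$ that lie in unattached repeated pieces of a component $K$.

If a repeated piece in $K$ is adjacent to no non-fixed hub, then it is all of $K$, and the count is at most $m$. Otherwise, (1) gives a class $B'$ of non-fixed hubs that is adjacent to every piece meeting $B$.

An unattached repeated piece adjacent to $u\in B'\cap K$ is also adjacent to a non-fixed hub outside the cluster of $u$. There are at most $\Delta$ such hubs, and each shares fewer than $T$ repeated pieces with $u$. The count is therefore at most $M_2\Delta Tm$. Together with Steps 1 and 3, this gives $b\le L^{O(1)}$ whenever $T=L^{O(1)}$.

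*Step 5: clusters.* None of $h,h',M_2$ depends on $T$. Set
$$T=4(h+h')+2L(2LM_2)^2(4h^2L^2)^4.$$

The strong-link relation is coherent. Indeed, let $Q_{xw}$ indicate that $x$ is a non-fixed hub adjacent to the repeated piece containing $w$. Then $Q\in\mathcal A$. The number of repeated pieces shared by $x$ and $x'$ is $\sum_wQ_{xw}Q_{x'w}/p(w)$, where the piece size $p(w)$ is a class function.

Condition on the edges between light vertices. Join two heavy vertices if more than $h'$ cells touch both. Let $\Lambda$ be the subgraph induced on the vertices that have degree at most $h$ in this graph and at least $T/2$ edges of $G$ to light vertices. The graph $\Lambda$ is determined by the conditioning.

On $\mathcal E$, every strong link is an edge of $\Lambda$. To see this, note that its ends share at least $T-h-h'\ge T/2>h'$ cells by Step 2. Their degrees in the auxiliary graph are at most $h$, by Propositions 4.3 and 4.4.

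Suppose that $\mathcal E$ holds and $t\ge j$, where $2\le j\le L$. Choose $j$ hubs that are connected by strong links, and let $C$ be the union of their classes. Let $X$ be their component in the strong-link graph on $C$. It lies in one component of $H^\circ$, so $j\le|X|\le jM_2$.

If $X=C$, put $W=X$. Otherwise let $W$ be the union of $X$ and another component, which has the same class counts as $X$. In both cases:

- $W$ is a union of at most two connected sets of $\Lambda$;
- its size $s$ satisfies $j\le s\le2LM_2$; and
- each member has the same degree in $H$ as another member.

Tracing spanning trees by walks shows that there are at most $n^2(2h^2)^s$ sets of size $s$ with the first property. Fix one, and expose all edges between heavy vertices. The degrees of its members are now independent. By (2), each takes any given value with probability at most $\sqrt{2L/T}$.

In a fixed ordering of the set, at least $s/2$ members must repeat an earlier degree. This has probability at most $2^s\big(s\sqrt{2L/T}\big)^{s/2}$. By the choice of $T$, the total contribution of size $s$ is at most
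$$n^2\big[4h^2(2Ls^2/T)^{1/4}\big]^s\le n^2L^{-2s}.$$
Summing over $s\ge j$ proves the theorem. ∎

### B.6 Proof of Theorem 2.1

Correctness follows from Proposition 3.1 and the invariant choice of $(d,T)$. For the running time, we may condition on $G$.

The choice $d=n$ has no hubs, so the minimum cost is always at most $\beta(n^2)$. This also handles bounded $n$. The minimum cost is at most the cost of the parameters in Theorem 4.1, since replacing a parameter larger than $n$ by $n$ changes nothing. For those parameters,
$$\mathbb E\big[t!\,\mathbf 1_{\mathcal E\cap\{t<L\}}\big]\le1+2n^2\sum_{j=2}^{L}j!\,L^{-2j}=O(n^2).$$
The complement of $\mathcal E\cap\{t<L\}$ is negligible, and $\delta L\ge(\log n)^{c+1}$. The expected time is therefore at most
$$n^{O(1)}\Big(\beta\big(L^{O(1)}\big)+e^{-\Omega(\log^{c+1}n)}\beta(n^2)\Big).$$
The second term in parentheses is bounded. The first is $\exp\big(O((\log\log n)^c+\log^c(1/\delta))\big)$, which gives the stated bound. ∎

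### B.7 Proof of Corollary 2.2

Replacing $X$ by $gX$ leaves $X^*$ unchanged and replaces each $\pi$ by $\pi g^{-1}$. Hence $F_\sigma(gX)=gF_\sigma(X)$. If $f$ is PE, every term of the average equals $f(X)$.

To compute the average, find one $\pi$ with $\pi X=X^*$. Then average the entries of $(\sigma\pi)^{-1}f(\sigma X^*)$ over each orbit of $\operatorname{Aut}(X)$ on row–column pairs. These orbits are found by canonizing the $NM$ copies of $X$ in which one row and one column are marked. Each copy is $\delta$-sparse, so Theorem 2.1 applies to it.

Finally, if $\sigma$ is uniform, then $\sigma\pi$ is uniform for each $\pi$. By convexity, the average loss of $F_\sigma(X)$ is at most that of $g^{-1}f(gX)$ for a uniform $g$. By invariance of the loss and of the data distribution, the latter predictor has the same risk as $f$. ∎
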